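\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\title{\LARGE\bf A Minimax-Optimal Accelerated Method for Multi-Agent Optimization over Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a distributed method for multi-agent problems with strongly convex costs and local equality coupling constraints, when communication links fail at random. Its dual gap, primal cost error and constraint violation are $\mc O(1/k^2)$, both in expectation and almost surely, and the failures enter the constant only through an additive variance term. For networks of degree $d$, link probability $\beta$ and link correlation parameter $\kappa$, the expected dual gap after a warm-up is $\mc O((d^2+\kappa d/\beta^2)/k^2)$. We prove a matching lower bound for all distributed methods. In particular, independent failures cost only a constant factor as long as $\beta\ge1/\sqrt d$. We also show that the accelerated method proposed earlier for this problem can fail to converge.
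\end{abstract}

\section{Introduction}
Large infrastructures such as power grids are increasingly operated by agents that optimize local costs and coordinate over links that sometimes fail. A basic design question is how much these failures must slow down the computation.

We study this question for the problem of Ananduta, Ocampo-Martinez and Nedi\'c \cite{aon}. Each agent has a strongly convex cost, a compact local set and an equality constraint that involves its neighbors, and the set of active links is drawn afresh at every iteration. With reliable links, Nesterov's method \cite{nesterov} solves the dual problem at the rate $\mc O(1/k^2)$ \cite{beck}. Theorem~1 of \cite{aon} asserts this rate, in expectation, for a variant that skips a gradient step whenever a message is missing. Its constant grows exponentially with the degree, and primal convergence is left open. Moreover, as we show below, the assertion fails on a network of two agents.

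Related results concern slower rates or other models. Unaccelerated dual ascent tolerates asynchrony \cite{bianchi}, and the rate $\mc O(1/k)$ is known for coupled constraints over time-varying digraphs \cite{kim}. The optimal method of \cite{yarmoshik} assumes a fixed network, smooth costs and no local sets. Acceleration over random networks is obtained in \cite{jakovetic,hendrikx,even} for problems with a common decision variable. One can also simulate the failure-free method by retransmitting lost messages through a synchronizer \cite{awerbuch}. However, if links are active with probability $\beta$, this yields $\mc O(\beta k)$ steps on average in $k$ iterations, so the whole failure-free bound is multiplied by a factor of order at least $1/\beta^2$.

Our main contribution is a method for which the cost of failures is additive, together with a proof that this cost is optimal. Theorem~\ref{th:main} gives dual and primal $\mc O(1/k^2)$ rates under the assumptions of \cite{aon}, for unequal and arbitrarily correlated links. Theorem~\ref{th:lower} gives a lower bound that allows unlimited messages and local computation. For normalized data and at most $d$ neighbors per agent, they show that the best possible expected dual gap, after a warm-up, is
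\begin{equation}
\Theta\big((d^2+\kappa d/\beta^2)/k^2\big). \label{eq:rate}
\end{equation}
Here $\kappa=1$ for independent links and $\kappa\le d$ always. In the same normalization, the constant claimed in \cite{aon} scales as $d^2/\beta^{d}$, and the guarantee from retransmission scales at best as $d^2/\beta^2$. Unlike the method of \cite{aon}, ours uses the link probabilities. Corollary~\ref{cor} removes this requirement for independent links.

The design borrows the primal-dual view of acceleration \cite{lan}, operator extrapolation \cite{malitsky}, SAGA-type estimates \cite{saga,balamurugan}, negative momentum \cite{katyusha,alacaoglu}, and weights that first grow geometrically \cite{song}. The closest techniques are those of \cite{kovalev,diakonikolas}. The former obtains an additive variance term for strongly monotone problems, using full operator evaluations at a common snapshot. The latter combines dual averaging with a table of old values, and has the rate $\mc O(1/k)$ without strong monotonicity. Our problem is not strongly monotone, and a full evaluation needs every link. We therefore attach a separate negative momentum term to each link.

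Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:method} states the method and the results. The proofs follow in Section~\ref{sec:conv} and the Appendix. Section~\ref{sec:example} contains the two-agent example, and Section~\ref{sec:concl} discusses limitations.

\subsection*{Notation and properties}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For a block vector $x$ and positive numbers $c_i$, let $\|x\|_c^2=\sum_ic_i\|x_i\|^2$ and $\|x\|_{1/c}^2=\sum_i\|x_i\|^2/c_i$. For a sequence, $\Delta x(k)=x(k)-x(k-1)$.

Let $\mc X$ be a non-empty closed convex set and let $h$ be strongly convex with constant $s$. Denote the minimizer of $h+\langle\pi,\cdot\rangle$ over $\mc X$ by $\xi[\pi]$. For $\xi\in\mc X$, put
\[
B(\xi,\pi)=h(\xi)-h(\xi[\pi])+\langle\pi,\xi-\xi[\pi]\rangle .
\]
We use two standard facts; see, e.g., \cite{nesterov,zhou}.

\begin{property}[Strong convexity]\label{p:sc}
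It holds that $B(\xi,\pi)\ge\frac s2\|\xi-\xi[\pi]\|^2$. \eod
\end{property}

\begin{property}[Lipschitz smoothness]\label{p:sm}
The function $B(\xi,\cdot)$ is convex, and its gradient $\xi-\xi[\pi]$ is $(1/s)$-Lipschitz. \eod
\end{property}

By these properties and Young's inequality,
\begin{equation}
B(\xi,\pi+\pi')\le2B(\xi,\pi)+\|\pi'\|^2/s. \label{eq:double}
\end{equation}

\section{Problem setup}\label{sec:setup}

\subsection{Multi-agent optimization problem}
The agents in $\mc N=\{1,\dots,N\}$ solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{u_i\in\mc U_i,\ i\in\mc N}{\operatorname{minimize}}\ \ &f(u)=\sum_{i\in\mc N}f_i(u_i)\\
\text{s.t.}\ \ &\sum_{j\in\bar{\mc N}_i}G_i^ju_j=g_i,\quad i\in\mc N.
\end{aligned}
\end{equation}
Here $\mc N_i\subseteq\mc N\setminus\{i\}$ is the set of in-neighbors of agent $i$, $\bar{\mc N}_i=\mc N_i\cup\{i\}$, and the matrices $G_i^j$ are non-zero. Let $\mc M_j=\{i:j\in\bar{\mc N}_i\}$ and $G^j=\col\{G_i^j,i\in\mc M_j\}$. The elements of $\mc M_j\setminus\{j\}$ are the out-neighbors of $j$, and a neighbor is an in- or out-neighbor. We abbreviate the constraints as $Gu=g$. Assumptions \ref{as:1}--\ref{as:4} are those of \cite{aon}.

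\begin{assumption}\label{as:1}
Each $f_i$ is differentiable and strongly convex with constant $\sigma_i>0$. \eod
\end{assumption}
\begin{assumption}
Each $\mc U_i$ is convex and compact. \eod
\end{assumption}
\begin{assumption}
Problem \eqref{eq:prob} is feasible. \eod
\end{assumption}

Let $u^\star$ be the unique solution of \eqref{eq:prob}, let $\mc U=\prod_i\mc U_i$, and let
\[
q(\lambda)=\min_{u\in\mc U}\{f(u)+\langle\lambda,Gu-g\rangle\}
\]
be the dual function. The minimax theorem gives $\sup q=f(u^\star)$. As in \cite[Theorem~1]{aon}, we suppose throughout that this supremum is attained at some $\lambda^\star$.

\subsection{Stochastic communication networks}
Let $\chi_{ij}(k)=\chi_{ji}(k)\in\{0,1\}$ indicate that agents $i$ and $j$ can communicate at iteration $k$, with $\chi_{ii}(k)=1$.

\begin{assumption}\label{as:4}
The arrays $(\chi_{ij}(k))_{i,j}$, $k\ge1$, are i.i.d., and $\beta_{ij}=\bb P(\chi_{ij}(k)=1)>0$ whenever $i$ and $j$ are neighbors. \eod
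\end{assumption}

Links may be dependent within an iteration. To measure this, put
\begin{equation}
\omega_{ij}(k)=\frac{\chi_{ij}(k)}{\beta_{ij}},\qquad v_{ij}=\frac{1-\beta_{ij}}{\beta_{ij}},\qquad b_{ij}=\beta_{ij}, \label{eq:choice}
\end{equation}
and let $\kappa_i\ge1$ be such that, for all real $c_j$,
\begin{equation}
\bb E\Big(\sum_jc_j(\omega_{ij}(k)-1)\Big)^2\le\kappa_i\sum_jv_{ij}c_j^2, \label{eq:kappa}
\end{equation}
where $j$ runs over the neighbors of $i$. This is no restriction: by the Cauchy--Schwarz inequality, $\kappa_i$ can always be taken as the number of neighbors. For pairwise independent links, one can take $\kappa_i=1$. The separate symbol $b_{ij}$ is needed only for Corollary~\ref{cor}. Finally, fix a common lower bound $\beta_0\in(0,1]$ on the probabilities of the links between neighbors.

\section{Proposed method}\label{sec:method}
For $j\in\mc N_i$, define
\[
\nu_i^j=\frac{v_{ij}\|G_i^j\|^2}{\sigma_jb_{ij}},
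\]
which equals $(1-\beta_{ij})\|G_i^j\|^2/(\sigma_j\beta_{ij}^2)$ under \eqref{eq:choice}. Let
\begin{align*}
R_i&=\sum_{j\in\mc N_i}\kappa_j\nu_i^j,&
C_j&=\sum_{i\in\mc M_j\setminus\{j\}}\kappa_i\nu_i^j,\\
L_i&=\sum_{j\in\bar{\mc N}_i}\frac{\|G^j\|^2}{\sigma_j},&
S_i&=\max\big(\{R_i\}\cup\{C_j:j\in\mc N_i\}\big).
\end{align*}
The number $L_i$ is the failure-free constant used in \cite{aon}, and $S_i$ vanishes when the links are reliable. The method has three ingredients.

\emph{Weights.} Let $\theta(0)=1$, $a(0)=0$ and
\begin{gather*}
\theta(k)=\theta(k-1)+\tfrac14\min\{1,\beta_0\theta(k-1)\},\\
A(k)=\theta(k)^2,\qquad a(k)=A(k)-A(k-1).
\end{gather*}
Clearly $\theta(k)\ge1+\beta_0k/4$. Until $\theta$ reaches $1/\beta_0$, it is multiplied at each step by $1+\beta_0/4\ge e^{\beta_0/5}$, and afterwards it increases by $1/4$. Using the first $\lceil k/2\rceil$ steps to reach $1/\beta_0$, we get
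\begin{equation}
\theta(k)\ge\frac{k+1}8\quad\text{for }k\ge k_0:=\frac{10}{\beta_0}\ln\frac1{\beta_0}. \label{eq:theta}
\end{equation}

\emph{Estimates.} Suppose that a vector $m(k)$ is sent over the link $\{i,j\}$ at every iteration. The receiver stores the last value $m_{\rm old}$ that arrived before iteration $k$ and uses
\[
[m(k)]_{ij}=m_{\rm old}+\omega_{ij}(k)(m(k)-m_{\rm old}).
\]
This estimate is unbiased and is available also when the link fails. For $i=j$, it equals $m(k)$.

\emph{Filters.} A filter has finitely many indices $\ell$, weights $w_\ell\ge0$ that sum to one, and rates $b_\ell\in(0,1]$. Starting from $\pi(0)=\pi_\ell(0)=0$, it maps an input $I(k)$ to the output $\pi(k)$ by
\begin{equation}\label{eq:filter}
\begin{aligned}
\pi(k)&=\frac{I(k)-\sum_\ell w_\ell(1-b_\ell)\pi_\ell(k-1)}{\sum_\ell w_\ell b_\ell},\\
\pi_\ell(k)&=(1-b_\ell)\pi_\ell(k-1)+b_\ell\pi(k).
\end{aligned}
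\end{equation}
Thus $\sum_\ell w_\ell\pi_\ell(k)=I(k)$. Each agent runs two filters.
\begin{itemize}
\item The primal filter of agent $j$ has indices $i\in\mc M_j$. An index $i\ne j$ has rate $b_{ij}$ and weight $\kappa_i\nu_i^j/(2C_j)$.
\item The dual filter of agent $i$ has indices $j\in\bar{\mc N}_i$. An index $j\ne i$ has rate $b_{ij}$ and weight $\kappa_j\nu_i^j/(2R_i)$.
\end{itemize}
Here $0/0=0$. In both filters, the agent's own index has rate $1$ and the remaining weight, which is at least $1/2$. The filters pull each variable toward its past values, on the time scales at which its copies at the neighbors become outdated.

\begin{algorithm}[!t]
\caption{Variance-reduced accelerated method}\label{alg}
\textbf{Initialization} (for each $i\in\mc N$)\\
Set $u_i(-1)=u_i(0)=\arg\min_{\mc U_i}f_i$, $z_i(-1)=z_i(0)=0$, $y_i(0)=0$ and $r_i(0)=0$. As the initial values of $m_{\rm old}$, store $G_i^ju_j(0)$ for in-neighbors $j$ and $z_j(0)=0$ for out-neighbors $j$.\\
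\textbf{Iteration} (for each $i\in\mc N$, $k\ge1$)
\begin{enumerate}
\item Extrapolate:
\begin{align*}
\hat u_i(k)&=u_i(k-1)+\tfrac{a(k-1)}{a(k)}\Delta u_i(k-1),\\
\hat z_i(k)&=z_i(k-1)+\tfrac{a(k-1)}{a(k)}\Delta z_i(k-1).
\end{align*}
\item Over the active links, send $G_j^i\hat u_i(k)$ to each out-neighbor $j$ and $\hat z_i(k)$ to each in-neighbor.
\item Update $y_i$ and $r_i$:
\begin{align*}
\Delta y_i(k)&=a(k)\sum_{j\in\mc M_i}G_j^{i\top}[\hat z_j(k)]_{ij},\\
\Delta r_i(k)&=a(k)\Big(g_i-\sum_{j\in\bar{\mc N}_i}[G_i^j\hat u_j(k)]_{ij}\Big).
\end{align*}
\item Feed $y_i(k)/A(k)$ to the primal filter. With its output $p_i(k)$, compute
\[
u_i(k)=\arg\min_{u_i\in\mc U_i}f_i(u_i)+\langle p_i(k),u_i\rangle .
\]
\item Feed $r_i(k)$ to the dual filter, and let $z_i(k)$ be $-\eta_i$ times its output.
\item Update the averages
\[
\lambda_i(k)=\sum_{t=1}^k\frac{a(t)z_i(t)}{A(k)},\quad
\bar u_i(k)=\sum_{t=1}^k\frac{a(t)u_i(t)}{A(k)-1}.
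\]
\end{enumerate}
\end{algorithm}

The resulting method is Algorithm~\ref{alg}. Per iteration, it uses one local minimization of the same form as in \cite{aon}, and messages of the same size. The parameters and the initial stored values are obtained from the neighbors before the first iteration, and they do not depend on $g$. Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and run Algorithm~\ref{alg} with
\begin{equation}
0<\eta_i\le\frac1{256(L_i+20S_i)}. \label{eq:eta}
\end{equation}
Put $W=\sum_i\|\lambda_i^\star\|^2/\eta_i$. Then,
\begin{enumerate}
\item For all $k\ge1$,
\begin{align*}
\bb E\big(q(\lambda^\star)-q(\lambda(k))\big)&\le2W/\theta(k)^2,\\
\bb E\|u(k)-u^\star\|_\sigma^2&\le3W/\theta(k)^2.
\end{align*}
\item For all $k\ge1$, we have $\bar u(k)\in\mc U$ and
\begin{align*}
\bb E|f(\bar u(k))-f(u^\star)|&\le3W/(\theta(k)^2-1),\\
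\big(\bb E\|G\bar u(k)-g\|_\eta^2\big)^{1/2}&\le3\sqrt W/(\theta(k)^2-1).
\end{align*}
\item Almost surely, $q(\lambda^\star)-q(\lambda(k))$, $\|u(k)-u^\star\|^2$, $|f(\bar u(k))-f(u^\star)|$ and $\|G\bar u(k)-g\|$ are all $\mc O(1/k^2)$. \eod
\end{enumerate}
\end{theorem}

With the largest step sizes and $k\ge k_0$, \eqref{eq:theta} gives
\begin{equation}
\bb E\big(q(\lambda^\star)-q(\lambda(k))\big)\le\frac{2^{15}\sum_i(L_i+20S_i)\|\lambda_i^\star\|^2}{(k+1)^2}. \label{eq:clean}
\end{equation}
Hence the only network-wide parameter, $\beta_0$, affects just the length of the warm-up.

To discuss optimality, fix an integer $d\ge2$ and numbers $\beta\in(0,1]$, $\kappa\in[1,d]$ and $\rho>0$. Let $\mc P$ be the class of instances that satisfy Assumptions \ref{as:1}--\ref{as:4} with at most $d$ neighbors per agent, $\sigma_i=1$, $\|G_i^j\|\le1$, $\beta_{ij}=\beta$ for neighbors, \eqref{eq:kappa} with $\kappa_i=\kappa$, and $\|\lambda^\star\|\le\rho$. On $\mc P$, we have $L_i\le(d+1)^2$ and $S_i\le\kappa d/\beta^2$.

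By a \emph{distributed method} we mean any procedure of the following kind. Each agent may know the whole instance except for the vectors $g_j$ of the other agents. The agents may share randomness and compute without limit. They may exchange arbitrary messages over the active links twice per iteration, which is the number of exchanges in \cite{aon}. After $k$ iterations, agent $i$ outputs $\lambda_i(k)$ and $u_i(k)$. Algorithm~\ref{alg}, including its initialization, is of this kind.

\begin{theorem}\label{th:lower}
For every $k\ge1/\beta$ and every distributed method, there is an instance in $\mc P$ on which
\[
\bb E\big(q(\lambda^\star)-q(\lambda(k))\big)\ge\Big(d^2+\frac{\kappa d}{\beta^2}\Big)\frac{\rho^2}{5184\,k^2}.
\]
The same statement holds for $\frac12\bb E\|u(k)-u^\star\|^2$. \eod
\end{theorem}

Together with \eqref{eq:clean}, this proves \eqref{eq:rate} for $k\ge\max\{k_0,1/\beta\}$, with absolute constants. Failures leave the order of the optimal bound unchanged when $\beta\ge\sqrt{\kappa/d}$. The case $\kappa=d$ shows that no guarantee based on the marginal probabilities alone can improve on the order $d^2/\beta^2$.

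When the links are independent, their probabilities need not be known. Let $\beta_{\min}$ be the smallest probability of a link between neighbors. Let $S_i'$ be the value of $S_i$ obtained with all $\kappa_j=1$ and $\nu_i^j=\|G_i^j\|^2/(\sigma_j\beta_{ij}^2)$.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:1}--\ref{as:4} hold with mutually independent links. For every integer $T\ge2$, there is a procedure of $6T$ iterations that needs neither the link probabilities nor a prior exchange and has the following property. If $\beta_{\min}T\ge40\ln T$, then its output $\lambda$ satisfies
\begin{align*}
\bb E\big(q(\lambda^\star)-q(\lambda)\big)\le{}&\frac{c}{T^2}\sum_i(L_i+S_i')\|\lambda_i^\star\|^2\\
&+c'T^3e^{-\beta_{\min}T/8},
\end{align*}
where $c$ is an absolute constant and $c'$ depends on the instance but not on $T$. \eod
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
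\end{proof}

\section{Convergence analysis}\label{sec:conv}
Section~\ref{sec:prelim} shows that the filters dissipate enough to absorb the estimation errors. Sections \ref{sec:pf1} and \ref{sec:pf2} then prove the two theorems.

With Corollary~\ref{cor} in mind, we prove Theorem~\ref{th:main} for any choice of $\omega_{ij}$, $v_{ij}$ and $b_{ij}$ with the following property, of which \eqref{eq:choice} is an example.
\begin{itemize}
\item[(H)] The arrays $(\chi_{ij}(k),\omega_{ij}(k))_{i,j}$ are i.i.d.\ over $k$. For neighbors $i,j$, we have $\omega_{ij}(k)=0$ when $\chi_{ij}(k)=0$, $\bb E\,\omega_{ij}(k)=1$ and $\beta_0\le b_{ij}\le\beta_{ij}$. Inequality \eqref{eq:kappa} holds.
\end{itemize}
Let $\mc F(k)$ be generated by the first $k$ arrays. Since $\xi[\cdot]$ is Lipschitz, all iterates are square integrable by induction.

\subsection{Preliminary results}\label{sec:prelim}
We have $a(k)=(\theta(k)+\theta(k-1))\Delta\theta(k)$ and $\theta(k)\le(1+\beta_0/4)\theta(k-1)$. Therefore $a(k)$ is non-decreasing and
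\begin{equation}
a(k)\le\frac{\theta(k)}2,\quad a(k)^2\le\frac{A(k-1)}3,\quad a(k)\le\frac{\beta_0A(k)}2. \label{eq:a}
\end{equation}
For $x=(u,z)$, let $Jx=(G^\top z,-Gu)$ and $F(x)=Jx+(0,g)$. Put $x^\star=(u^\star,\lambda^\star)$, and define the pair of dual norms
\begin{align*}
\|(u,z)\|_k^2&=A(k)\|u\|_\sigma^2+\|z\|_{1/\eta}^2,\\
\|(y,r)\|_{k,*}^2&=\|y\|_{1/\sigma}^2/A(k)+\|r\|_\eta^2.
\end{align*}
Let $B_j$ be the function $B$ associated with $f_j$ and $\mc U_j$, and let
\[
P(u)=f(u)-f(u^\star)+\langle\lambda^\star,Gu-g\rangle .
\]

\begin{lemma}\label{le:basic}
We have $P\ge0$ on $\mc U$ and, for every $\lambda$,
\begin{equation}
q(\lambda^\star)-q(\lambda)=\sum_jB_j\big(u_j^\star,(G^\top\lambda)_j\big). \label{eq:gap}
\end{equation}
Under \eqref{eq:eta}, we also have
\begin{equation}
\|G^\top z\|_{1/\sigma}\le\tfrac1{16}\|z\|_{1/\eta},\quad a(k)\|Jx\|_{k,*}\le\tfrac1{32}\|x\|_k. \label{eq:J}
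\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from $q(\lambda^\star)=f(u^\star)$ and $g=Gu^\star$. Next,
\[
\|G^\top z\|_{1/\sigma}^2\le\sum_j\frac{\|G^j\|^2}{\sigma_j}\sum_{i\in\mc M_j}\|z_i\|^2=\sum_iL_i\|z_i\|^2,
\]
which gives the first bound in \eqref{eq:J}. By transposition, $\|Gu\|_\eta\le\|u\|_\sigma/16$. Hence $\|Jx\|_{k,*}\le\|x\|_k/(16\theta(k))$, and \eqref{eq:a} gives the second bound.
\end{proof}

We treat the $2N$ variables $u_j$ and $z_i$ alike and call them \emph{blocks}. A block has a variable $\xi(k)$, a target $\xi^\star$, a mass $M(k)$, an accumulator $Y(k)$ and data $\mc X,h,s$, as follows.
\begin{center}
\begin{tabular}{ccccccc}
$\xi$&$\xi^\star$&$M$&$Y$&$\mc X$&$h$&$s$\\\hline
$u_j$&$u_j^\star$&$A$&$y_j$&$\mc U_j$&$f_j$&$\sigma_j$\\
$z_i$&$\lambda_i^\star$&$1$&$r_i$&whole space&$\|\cdot\|^2/(2\eta_i)$&$1/\eta_i$
\end{tabular}
\end{center}
In both cases, the filter input is $Y(k)/M(k)$ and $\xi(k)=\xi[\pi(k)]$ for $k\ge0$. Let $Q(k)=B(\xi^\star,\pi(k))$. Define moving averages $\xi_\ell(k)$ and $Q_\ell(k)$ by the second line of \eqref{eq:filter}, starting from $\xi(0)$ and $Q(0)$. Put
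\begin{align*}
V^\circ(k)&=M(k)\sum_\ell w_\ell Q_\ell(k),\\
D^\circ(k)&=\frac{sM(k)}4\sum_\ell w_\ell b_\ell\|\xi(k)-\xi_\ell(k-1)\|^2,
\end{align*}
and let $V(k)$ and $D(k)$ be their sums over all blocks. Write $x(k)=(u(k),z(k))$. Keeping only the own index of each filter and using Property~\ref{p:sc}, we get
\begin{equation}
\|x(k)-x^\star\|_k^2\le4V(k),\qquad\|\Delta x(k)\|_k^2\le8D(k). \label{eq:own}
\end{equation}
Moreover, the convexity of $B(\xi^\star,\cdot)$ gives
\begin{equation}
M(k)\,B\big(\xi^\star,Y(k)/M(k)\big)\le V^\circ(k). \label{eq:jensen}
\end{equation}

\begin{lemma}\label{le:block}
For every block and every $k\ge1$,
\begin{align*}
\Delta V^\circ(k)+D^\circ(k)\le{}&\Delta M(k)\big(h(\xi^\star)-h(\xi(k))\big)\\
&+\langle\Delta Y(k),\xi^\star-\xi(k)\rangle .
\end{align*}
\end{lemma}
\begin{proof}
Let $\mu=\Delta M(k)$ and $c_\ell=w_\ell(b_\ell M(k)-\mu)$. Since $b_\ell\ge\beta_0$, \eqref{eq:a} gives $c_\ell\ge w_\ell b_\ell M(k)/2$. The identity $Y=M\sum_\ell w_\ell\pi_\ell$ and the recursions for the moving averages yield
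\begin{align}
\Delta Y(k)&=\mu\pi(k)+\sum_\ell c_\ell\big(\pi(k)-\pi_\ell(k-1)\big),\label{eq:dY}\\
\Delta V^\circ(k)&=\mu Q(k)+\sum_\ell c_\ell\big(Q(k)-Q_\ell(k-1)\big).\label{eq:dV}
\end{align}
For $t<k$, the definition of $B$ gives
\[
Q(k)-Q(t)=\langle\pi(k)-\pi(t),\xi^\star-\xi(k)\rangle-B(\xi(k),\pi(t)),
\]
and $B(\xi(k),\pi(t))\ge\frac s2\|\xi(k)-\xi(t)\|^2$. The quantities $Q_\ell(k-1)$, $\pi_\ell(k-1)$ and $\xi_\ell(k-1)$ are convex combinations over $t=0,\dots,k-1$ with the same coefficients. By Jensen's inequality,
\begin{align*}
Q(k)-Q_\ell(k-1)\le{}&\langle\pi(k)-\pi_\ell(k-1),\xi^\star-\xi(k)\rangle\\
&-\tfrac s2\|\xi(k)-\xi_\ell(k-1)\|^2.
\end{align*}
Insert this and $Q(k)=h(\xi^\star)-h(\xi(k))+\langle\pi(k),\xi^\star-\xi(k)\rangle$ into \eqref{eq:dV}, and then use \eqref{eq:dY}.
\end{proof}

Every index $\ell$ of a block, other than its own, corresponds to a link over which $\hat\xi$, or a linear image of it, is sent. Let $t_\ell(k)$ be the value of $\hat\xi$ at the last activation of that link up to iteration $k$, or $\xi(0)$ if there was none. The staleness
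\[
\delta_\ell(k)=\hat\xi(k)-t_\ell(k-1)
\]
is $\mc F(k-1)$-measurable. The next lemma bounds it with a constant that does not depend on the link probability.

\begin{lemma}\label{le:stale}
For every block, every such $\ell$ and every $K\ge1$,
\begin{align*}
&\sum_{k=1}^KM(k-1)\,\bb E\|\delta_\ell(k)\|^2\\
&\le60\sum_{k=1}^KM(k)\,\bb E\big(\|\xi(k)-\xi_\ell(k-1)\|^2+\|\Delta\xi(k)\|^2\big).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stale}.
\end{proof}

With $\hat x=(\hat u,\hat z)$, define the noise $n(k)=(n^y(k),n^r(k))$ by
\begin{equation}
(\Delta y(k),\Delta r(k))=a(k)F(\hat x(k))+n(k). \label{eq:noise}
\end{equation}

\begin{lemma}\label{le:noise}
Under \eqref{eq:eta}, $\bb E(n(k)\mid\mc F(k-1))=0$ and
\[
\sum_{k=1}^K\bb E\|n(k)\|_{k,*}^2\le\frac1{32}\sum_{k=1}^K\bb E\,D(k).
\]
\end{lemma}
\begin{proof}
For $j\in\mc N_i$, let $\delta^u_{ij}$ and $w^u_{ij}$ be the staleness at iteration $k$ and the weight of index $i$ in the block $u_j$. Let $\delta^z_{ij}$ and $w^z_{ij}$ be those of index $j$ in the block $z_i$. Then
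\begin{align*}
n_i^r(k)&=-a(k)\sum_{j\in\mc N_i}(\omega_{ij}(k)-1)G_i^j\delta^u_{ij},\\
n_j^y(k)&=a(k)\sum_{i\in\mc M_j\setminus\{j\}}(\omega_{ij}(k)-1)G_i^{j\top}\delta^z_{ij},
\end{align*}
and both have conditional mean zero. Put $\varepsilon=1/5120$. By \eqref{eq:eta}, $\eta_iR_i\le\varepsilon$ and $\eta_iC_j\le\varepsilon$ for $j\in\mc N_i$. Hence
\[
\eta_i\kappa_i\nu_i^j\le2\varepsilon w^u_{ij},\qquad\kappa_j\nu_i^j\le2\varepsilon w^z_{ij}/\eta_i .
\]
Apply \eqref{eq:kappa} to each coordinate, conditionally on $\mc F(k-1)$. Using $v_{ij}\|G_i^j\|^2=\sigma_jb_{ij}\nu_i^j$ and \eqref{eq:a}, we obtain
\begin{align*}
\eta_i\bb E\|n_i^r(k)\|^2&\le\frac{2\varepsilon}3A(k-1)\sum_j\sigma_jw^u_{ij}b_{ij}\bb E\|\delta^u_{ij}\|^2,\\
\frac{\bb E\|n_j^y(k)\|^2}{\sigma_jA(k)}&\le\frac{2\varepsilon}3\sum_i\frac1{\eta_i}w^z_{ij}b_{ij}\bb E\|\delta^z_{ij}\|^2.
\end{align*}
Therefore
\[
\bb E\|n(k)\|_{k,*}^2\le\frac{2\varepsilon}3\sum_{\rm blocks}sM(k-1)\sum_{\ell\ne\rm own}w_\ell b_\ell\bb E\|\delta_\ell(k)\|^2.
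\]
Sum over $k$ and apply Lemma~\ref{le:stale}. In each block, $\sum_{\ell\ne\rm own}w_\ell b_\ell\le\frac12\le w_{\rm own}$, so the terms $\|\Delta\xi(k)\|^2$ are covered by the own index in $D^\circ(k)$. The total is at most $\frac{2\varepsilon}3\cdot60\cdot4=\frac1{32}$ times $\sum_{k\le K}\bb E\,D(k)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pf1}
We first bound $V(k)$. Summing Lemma~\ref{le:block} over the blocks and using \eqref{eq:noise}, we get
\begin{align*}
\Delta V(k)+D(k)\le{}&a(k)\big(f(u^\star)-f(u(k))\big)\\
&+\langle a(k)F(\hat x(k))+n(k),x^\star-x(k)\rangle .
\end{align*}
Put $H(k)=a(k)J\Delta x(k)$, so that $H(0)=0$. Step 1 of the algorithm gives
\begin{equation}
a(k)F(\hat x(k))=a(k)F(x(k))-H(k)+H(k-1). \label{eq:extra}
\end{equation}
Since $Gu^\star=g$, we have
\[
f(u^\star)-f(u)+\langle F(x),x^\star-x\rangle=-P(u).
\]
Furthermore,
\[
\Gamma(K)=\sum_{k=1}^K\langle n(k),x^\star-x(k-1)\rangle
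\]
is a martingale with mean zero. Summing over $k=1,\dots,K$, we find
\begin{align*}
&V(K)+\sum_k\big(a(k)P(u(k))+D(k)\big)\\
&\le V(0)+\Gamma(K)-\sum_k\langle n(k),\Delta x(k)\rangle\\
&\quad-\langle H(K),x^\star-x(K)\rangle-\sum_k\langle H(k-1),\Delta x(k)\rangle .
\end{align*}
By \eqref{eq:J}, Young's inequality and $\|\cdot\|_{k-1}\le\|\cdot\|_k$, the last line is at most
\[
\tfrac1{64}\|x(K)-x^\star\|_K^2+\tfrac1{32}\sum_k\|\Delta x(k)\|_k^2.
\]
By \eqref{eq:own}, this is at most $\frac1{16}V(K)+\frac14\sum_kD(k)$. Thus
\begin{equation}\label{eq:path}
\begin{aligned}
&\tfrac{15}{16}V(K)+\sum_{k=1}^K\big(a(k)P(u(k))+\tfrac34D(k)\big)\\
&\le V(0)+\Gamma(K)+\sum_{k=1}^K\|n(k)\|_{k,*}\|\Delta x(k)\|_k.
\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, Lemma~\ref{le:noise} and \eqref{eq:own}, the last sum has expectation at most $\frac12\sum_k\bb E\,D(k)$. Consequently,
\begin{equation}
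\tfrac{15}{16}\bb E\,V(K)+\sum_{k=1}^K\bb E\big(a(k)P(u(k))+\tfrac14D(k)\big)\le V(0). \label{eq:energy}
\end{equation}
Here $V(0)=\sum_jB_j(u_j^\star,0)+W/2$. By \eqref{eq:gap}, each $B_j(u_j^\star,(G^\top\lambda^\star)_j)$ vanishes. Hence \eqref{eq:double} and \eqref{eq:J} give
\[
V(0)\le W/256+W/2\le0.51W .
\]

Next we relate the accumulators to the outputs. Let
\[
\epsilon(k)=(\epsilon^y(k),\epsilon^r(k))=\sum_{t=1}^kn(t)-H(k).
\]
Summing \eqref{eq:noise} and using \eqref{eq:extra}, we obtain
\begin{align*}
y(k)&=A(k)G^\top\lambda(k)+\epsilon^y(k),\\
r(k)&=(A(k)-1)(g-G\bar u(k))+\epsilon^r(k).
\end{align*}
Combining the first identity with \eqref{eq:gap}, \eqref{eq:double} and \eqref{eq:jensen} gives
\begin{equation}
A(k)\big(q(\lambda^\star)-q(\lambda(k))\big)\le2V(k)+\|\epsilon(k)\|_{k,*}^2. \label{eq:out1}
\end{equation}
For the block $z_i$, we have $B(\lambda_i^\star,\pi)=\|\lambda_i^\star+\eta_i\pi\|^2/(2\eta_i)$. So \eqref{eq:jensen} implies $\|r(k)\|_\eta\le\sqrt W+\sqrt{2V(k)}$, and
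\begin{equation}\label{eq:out2}
\begin{aligned}
&(A(k)-1)\|G\bar u(k)-g\|_\eta\\
&\qquad\le\sqrt W+\sqrt{2V(k)}+\|\epsilon(k)\|_{k,*}.
\end{aligned}
\end{equation}
Finally, $\bar u(k)$ is a convex combination of points of $\mc U$, where $P$ is convex and non-negative. Hence
\begin{equation}\label{eq:out3}
\begin{aligned}
|f(\bar u(k))-f(u^\star)|\le{}&\frac{\sum_{t\le k}a(t)P(u(t))}{A(k)-1}\\
&+\sqrt W\|G\bar u(k)-g\|_\eta .
\end{aligned}
\end{equation}

We now take expectations. By \eqref{eq:energy}, $\sum_t\bb E\,D(t)\le4V(0)$. The $n(t)$ are martingale differences, and $\|\cdot\|_{k,*}\le\|\cdot\|_{t,*}$ for $t\le k$. So Lemma~\ref{le:noise} gives $\bb E\|\sum_{t\le k}n(t)\|_{k,*}^2\le V(0)/8$. By \eqref{eq:J} and \eqref{eq:own}, $\bb E\|H(k)\|_{k,*}^2\le V(0)/32$. Therefore
\begin{align*}
\bb E\|\epsilon(k)\|_{k,*}^2&\le\tfrac9{32}V(0)\le0.15W,\\
\bb E\,V(k)&\le\tfrac{16}{15}V(0)\le0.55W.
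\end{align*}
Part 1 follows from \eqref{eq:out1} and \eqref{eq:own}. The right-hand side of \eqref{eq:out2} has root mean square at most $(1+\sqrt{1.1}+\sqrt{0.15})\sqrt W\le2.44\sqrt W$. With \eqref{eq:out3}, \eqref{eq:energy} and $0.51+2.44<3$, this proves part 2.

For part 3, the last sum in \eqref{eq:path} has finite expectation even for $K=\infty$. Thus the martingale $\Gamma(K)$ is bounded below by an integrable random variable, and it converges almost surely. By \eqref{eq:path}, $\sup_kV(k)$, $\sum_ka(k)P(u(k))$ and $\sum_kD(k)$ are then almost surely finite. In particular, $\|H(k)\|_{k,*}$ is bounded.

By Lemma~\ref{le:noise}, the martingales $\sum_{t\le k}n^r(t)$ and $\sum_{t\le k}n^y(t)/\theta(t)$ are bounded in mean square, so they converge almost surely. Kronecker's lemma gives $\theta(k)^{-1}\sum_{t\le k}n^y(t)\to0$. Hence $\sup_k\|\epsilon(k)\|_{k,*}<\infty$ almost surely. Part 3 now follows from \eqref{eq:own}, \eqref{eq:out1}--\eqref{eq:out3} and \eqref{eq:theta}. \eod

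\subsection{Proof of Theorem \ref{th:lower}}\label{sec:pf2}
We spread Nesterov's tridiagonal quadratic \cite{nesterov} over a tree of clusters. As in \cite{scaman}, the obstruction is the time that information needs to cross the network.

Take positive integers $m,c,n$ and a rooted tree with levels $0,\dots,2n-1$, in which every vertex above the last level has $c$ children. Replace each vertex by a cluster of $m$ agents. Links exist exactly between agents of adjacent clusters, so each agent has at most $m(c+1)$ neighbors. Put $s=m\sqrt c$.

Each agent on an odd level has a scalar variable $u_j\in[-\rho s,\rho s]$ with cost $u_j^2/2$. Each agent $i$ on an even level has a scalar constraint: the sum of the variables in the child clusters minus the sum of those in the parent cluster equals $g_i$. To make every $G_i^i$ non-zero, give each agent one further variable with the same cost and range, and one further constraint that sets it to zero. These decouple and only add non-negative terms to the errors, so we omit them. All $G_i^j$ have norm one.

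Let $e_l$ be the unit vector that is constant and positive on level $l$ and zero elsewhere, with $e_{-1}=e_{2n}=0$. Since level $l$ has $mc^l$ agents,
\[
Ge_{2l+1}=s(e_{2l}-e_{2l+2}),\quad G^\top e_{2l}=s(e_{2l+1}-e_{2l-1}).
\]
Let $\tau=\pm\rho n^{-3/2}$ with a uniformly random sign, and set $g=\tau s^2e_0$. The vectors
\[
u^\star=\tau s\sum_{l=0}^{n-1}e_{2l+1},\qquad\lambda^\star=-\tau\sum_{l=0}^{n-1}(n-l)e_{2l}
\]
satisfy $u^\star\in\mc U$, $Gu^\star=g$ and $u^\star=-G^\top\lambda^\star$. Hence they are optimal, and $\|\lambda^\star\|\le\rho$. Initially, only the root cluster knows the sign.

Call a cluster \emph{reached} if a chain of messages from the root cluster can arrive at one of its agents within $k$ iterations. This event depends only on the links. Let $p\ge\beta$ bound the probability that some link between two given adjacent clusters is active. Along a fixed path from the root, information advances by at most two levels per iteration, and only if a link to the next cluster is active. Its expected depth after $k$ iterations is thus at most $2pk$. Choose
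\[
n=2\lceil2pk\rceil\le6pk .
\]
By Markov's inequality, a cluster on level $2l$ with $l\ge n/2$ is reached with probability at most $1/2$.

Let $\tilde u$ be either the primal output or the minimizer in the definition of $q(\lambda(k))$. In both cases, $\tilde u_j$ is determined by outputs in the parent cluster of $j$ and the descendants of that cluster. If the parent cluster is not reached, then $\tilde u_j$ is the same for both signs, and the average of $|\tilde u_j-u_j^\star|^2$ over the sign is at least $|u_j^\star|^2$. Summing over the levels $2l+1$ with $n/2\le l\le n-1$, we find that, for one of the two signs,
\[
\tfrac12\bb E\|\tilde u-u^\star\|^2\ge\frac{n\tau^2s^2}8\ge\frac{s^2\rho^2}{288p^2k^2}.
\]
For the second choice of $\tilde u$, the left-hand side is at most the expected dual gap, by \eqref{eq:gap} and Property~\ref{p:sc}.

It remains to choose the parameters and the law of the links.
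\begin{itemize}
\item Take $c=1$, $m=\lfloor d/2\rfloor$, independent links of probability $\beta$, and $p=1$. Then $s^2/p^2\ge d^2/9$.
\item Take $m=\min\{\lfloor\kappa\rfloor,\lfloor d/2\rfloor\}\ge\kappa/3$ and $c=\lfloor d/m\rfloor-1\ge d/(3m)$. Let all links between two adjacent clusters be active together with probability $p=\beta$, independently for different pairs of clusters. The links of an agent form independent groups of size $m$, so \eqref{eq:kappa} holds with $m\le\kappa$. Here $s^2/p^2\ge\kappa d/(9\beta^2)$.
\end{itemize}
Both constructions lie in $\mc P$. The larger of the two bounds is at least their average, which proves the theorem. \eod

\section{Analytical study}\label{sec:example}
We now show that a new method was necessary. A related instability of Nesterov's method under finite-sum sampling was found in \cite{assran}.

Take two agents with $u_1\in[-1,1]$, $u_2=(u_2',u_2'')\in[-1,1]^2$ and $f_i(u_i)=\|u_i\|^2/2$. Agent 1 has the constraint $u_1+u_2'=1$, and agent 2 has the constraint $\sqrt3u_2''=0$. Their link is active with probability $\beta\in(0,1/300]$. Assumptions \ref{as:1}--\ref{as:4} hold, $L_1=4$, and the unique dual solution is $\lambda^\star=(-1/2,0)$.

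\begin{proposition}\label{prop}
On this instance, the iterates of \cite[Algorithm~2]{aon} with $\eta_i=1/L_i$ satisfy
\[
\bb P\big(q(\lambda(k))\to q(\lambda^\star)\big)=0 .
\]
In particular, their expected dual gaps are not summable, and so are not $\mc O(1/k^2)$. \eod
\end{proposition}
\begin{proof}
In that algorithm, $\lambda_2(k)=0$ for all $k$. The two copies of $\lambda_1$ always agree, because both agents extrapolate identically when the link fails. Let $e(k)=\lambda_1(k)+1/2$ and $X(k)=(e(k),\Delta e(k))$. With $\hat e=e(k)+\mu_k\Delta e(k)$, the iteration reads
\[
e(k+1)=\hat e+\tfrac14\chi_{12}(k+1)\big(2\Pi(\tfrac12-\hat e)-1\big).
\]
Here $\Pi$ is the projection onto $[-1,1]$, and Nesterov's coefficients satisfy $\mu_k>0$ for $k\ge2$ and $\mu_k\to1$. The right-hand side is strictly increasing in $\hat e$ and vanishes at $\hat e=0$. Thus $X(k+1)=0$ implies $X(k)=0$ for $k\ge2$. Since $e(1)\ne0$, we have $X(k)\ne0$ for all $k\ge1$.

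When $|\hat e|\le1/2$, the iteration is linear. It applies to $(e(k),\mu_k\Delta e(k))$ the map
\[
U(e,v)=(e+v,v)\quad\text{or}\quad Z(e,v)=\big(\tfrac{e+v}2,\tfrac{v-e}2\big),
\]
according to whether the link is inactive or active. Let $T$ be geometric on $\{1,2,\dots\}$ with parameter $\beta$. For $X=(e,v)\ne0$, define
\[
|X|=\max\{\beta|e|,|v|\},\qquad\psi(X)=\bb E\,|ZU^{T-1}X|^{-1/2}.
\]
We claim that
\begin{equation}
\psi(X)\le12\sqrt{2\beta}\,|X|^{-1/2}<|X|^{-1/2}. \label{eq:psi}
\end{equation}
Write $(e',v')=ZU^{T-1}X$. Then $e'+v'=v$ and $v'=-(e+(T-2)v)/2$. If $v=0$, then $|v'|=|e|/2$ and the claim follows. Otherwise, with $c=2-e/v$,
\[
|(e',v')|\ge\tfrac12|v|\max\{|T-c|,\beta\}.
\]
If $\bb P(T=t)\le p$ whenever $|t-c|\le r$, then summing over the integers on both sides of $c$ gives
\[
\bb E\max\{|T-c|,\beta\}^{-1/2}\le r^{-1/2}+p\big(2\beta^{-1/2}+4\sqrt r\big).
\]
If $|v|\ge\beta|e|$, take $p=\beta$ and $r=1/\beta$, which gives the bound $7\sqrt\beta$. If $|v|<\beta|e|$, take $r=|e/v|/2>1/(2\beta)$. Every positive integer $t$ with $|t-c|\le r$ then satisfies $t\ge r$. Since $\bb P(T=t)\le1/t$, we can take $p=1/r$, which gives a bound of at most $12\sqrt{|v/e|}$. Both cases yield \eqref{eq:psi}.

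The function $\psi$ is positive and homogeneous of degree $-1/2$. It is continuous away from $0$, because $\|(ZU^{t-1})^{-1}\|=\mc O(t)$. Conditioning on whether $T=1$ and using \eqref{eq:psi}, we get
\begin{align*}
\psi(X)&=\beta|ZX|^{-1/2}+(1-\beta)\psi(UX)\\
&>\beta\psi(ZX)+(1-\beta)\psi(UX).
\end{align*}
By compactness of the unit circle, this remains true when $X$ in the last line is replaced by $(e,\mu v)$ with $\mu$ close to $1$. So, for every large $K$, $\psi$ is a non-negative supermartingale along the linear iteration started from $X(K)$ at time $K$. It is almost surely bounded, and hence that iteration almost surely does not tend to $0$.

If $e(k)\to0$, then $X(k)\to0$ and the true iteration coincides with the linear one from some $K$ on. A countable union over $K$ gives $\bb P(e(k)\to0)=0$. Finally, the dual gap is a non-negative convex function of $e(k)$ that vanishes only at $0$, so it tends to zero only if $e(k)$ does.
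\end{proof}

The gap in the proof of \cite[Theorem~1]{aon} is that \cite[Lemma~3]{aon}, which is established for the failure-free iteration, is applied to the random iterates.

\section{Conclusion}\label{sec:concl}
We have determined, up to absolute constants, how the degree, the link probability and the correlation between links limit the speed at which Problem \eqref{eq:prob} can be solved. The method that attains this rate also has primal and almost sure guarantees.

The numerical constants in \eqref{eq:eta} are conservative, and we have not tested the method in simulation. The lower bound is a worst case over networks whose size grows with $k$, so particular networks may admit faster methods. We leave open the optimal rate during the warm-up, and whether Corollary~\ref{cor} extends to dependent links.

\appendix

\subsection{Proof of Lemma \ref{le:stale}}\label{app:stale}
Let $\beta$ be the probability of the link and let $b=b_\ell\le\beta$. Set $\xi_\ell(-1)=\xi(0)$ and, for $k\ge0$,
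\begin{gather*}
e(k)=\xi(k)-\xi_\ell(k-1),\qquad\zeta(k)=\xi_\ell(k-1)-t_\ell(k),\\
\gamma(k)=\|e(k)\|+\|\Delta\xi(k)\|.
\end{gather*}
All three vanish at $k=0$. With $\alpha_k=a(k)/a(k+1)\in[0,1]$,
\begin{equation}
\delta_\ell(k+1)=e(k)+\alpha_k\Delta\xi(k)+\zeta(k). \label{eq:delta}
\end{equation}
If the link is active at iteration $k+1$, then
\[
\zeta(k+1)=-(1-b)e(k)-\alpha_k\Delta\xi(k),
\]
whose norm is at most $\gamma(k)$. Otherwise, $\zeta(k+1)=\zeta(k)+be(k)$. The activation is independent of $\mc F(k)$, so Young's inequality with parameter $\beta/4$ gives
\begin{align*}
\bb E\|\zeta(k+1)\|^2\le{}&(1-\beta)(1+\beta/4)\,\bb E\|\zeta(k)\|^2\\
&+\beta\big(1+(1-\beta)(4+\beta)\big)\bb E\,\gamma(k)^2.
\end{align*}
We have $M(k+1)\le(1+\beta/4)^2M(k)$. Moreover, $(1+\beta/4)^j\le(1-j\beta/4)^{-1}$ for $j=2,3$, which implies
\begin{gather*}
(1-\beta)(1+\beta/4)^3\le1-\beta/4,\\
(1+\beta/4)^2\big(1+(1-\beta)(4+\beta)\big)\le5 .
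\end{gather*}
Thus $X_k=M(k)\bb E\|\zeta(k)\|^2$ and $Z_k=M(k)\bb E\,\gamma(k)^2$ satisfy
\[
X_{k+1}\le(1-\beta/4)X_k+5\beta Z_k .
\]
Summing and using $X_0=0$, we get $\sum_{k<K}X_k\le20\sum_{k<K}Z_k$. By \eqref{eq:delta} and Minkowski's inequality,
\[
\sum_{k=0}^{K-1}M(k)\bb E\|\delta_\ell(k+1)\|^2\le(1+\sqrt{20})^2\sum_{k=0}^{K-1}Z_k .
\]
The lemma follows from $(1+\sqrt{20})^2<30$ and $\gamma(k)^2\le2\|e(k)\|^2+2\|\Delta\xi(k)\|^2$. \eod

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
The procedure has three phases.
\begin{enumerate}
\item For $T$ iterations, both ends of each link count its activations $N_{ij}$. They set $b_{ij}=N_{ij}/(2T)$, $v_{ij}=2/b_{ij}$, $\kappa_i=1$ and $\beta_0=\min\{1,10\ln T/T\}$.
\item For $4T$ iterations, they record the successive waiting times until the link is active. At each activation, agent $j$ sends $\nu_i^j$, $C_j$, $\|G^j\|^2/\sigma_j$ and $G_i^ju_j(0)$ to its out-neighbor $i$.
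\item For $T$ iterations, they run Algorithm~\ref{alg} with equality in \eqref{eq:eta}. At the $n$th activation of a link in this phase, $\omega_{ij}$ is its $n$th recorded waiting time. When the link is inactive, $\omega_{ij}=0$.
\end{enumerate}
The output is $\lambda(T)$. An agent that lacks a required quantity stops and outputs $0$.

Let $\Omega_1$ be the event that $\beta_{ij}T/2\le N_{ij}\le2\beta_{ij}T$ for all links. Let $\Omega_2$ be the event that every link is active at least $2\beta_{ij}T$ times in phase 2 and at most $2\beta_{ij}T$ times in phase 3. By Chernoff's bounds, $\Omega_1\cap\Omega_2$ fails with probability at most $4N^2e^{-\beta_{\min}T/8}$.

Condition on an outcome of phase 1 in $\Omega_1$. Then $\beta_0\le\beta_{ij}/4\le b_{ij}\le\beta_{ij}$, and hence $S_i\le32S_i'$. Consider an ideal run of phase 3 that has the initialization data and an infinite list of waiting times for each link, obtained by prolonging phase 2 with independent samples. These waiting times are independent geometric variables, independent of the activations in phase 3. So the pairs $(\chi_{ij}(k),\omega_{ij}(k))$ of the ideal run are i.i.d.\ over $k$ and independent across links, with
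\[
\bb E\,\omega_{ij}=1,\qquad\operatorname{Var}\omega_{ij}=2(1-\beta_{ij})/\beta_{ij}\le v_{ij}.
\]
Thus (H) holds. Since $1/\beta_0\le T$, we have $T\ge k_0$, and \eqref{eq:clean} applies to the ideal run. On $\Omega_2$, the actual and ideal runs coincide. As the dual gap is non-negative, $\Omega_1\cap\Omega_2$ contributes at most the first term of the claimed bound.

On every outcome, $\omega_{ij}\le4T$, $a(k)=\mc O(T)$, and $\hat u(k)$ is bounded because $\mc U$ is compact. Hence $\Delta r_i(k)=\mc O(T^2)$. By \eqref{eq:dY} with $\mu=0$, each output of a dual filter is a convex combination of earlier outputs plus a vector of norm at most $2\|\Delta r_i(k)\|$. Since $\eta_i\le1/L_i$, the final output has norm $\mc O(T^3)$. The function $q$ is Lipschitz, again because $\mc U$ is compact. So the complement of $\Omega_1\cap\Omega_2$ contributes at most the second term. \eod

\end{document}
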